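# The price of a non-unique minimum: all attainable rates for the point where two regression curves separate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two nonparametric regression models with different, unknown covariate distributions are observed. The regression functions coincide up to an unknown point and then separate gradually, so that this point is the largest minimizer of an objective function. We determine exactly which rates of convergence a single estimator can have when the order $q\ge 1/2$ of the separation and the smoothness $s\le 1$ of the common curve are unknown. One can adapt to $q$ or to $s$, but not to both: every estimator misses the minimax rate by a power of the sample size for almost all $(q,s)$ in the region where $s$ affects that rate. Every attainable family of rates is attained by a multiscale estimator with deterministic thresholds. The loss is due to non-uniqueness. If the curves cross instead, the minimax rates are the same, and one estimator attains all of them up to an iterated logarithm. Under continuity alone a crossing point can be estimated consistently and a separation point cannot.

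## 1 Introduction

We determine what is lost when a change point is the largest of many minimizers of an objective function, and not the only one. The setting is the comparison of two regression curves that motivates Hušková, Neumeyer and Selk (2026). Two samples of size $n$ have different covariate distributions. The regression functions agree up to a point $\vartheta_0$ and then separate gradually, as the growth curves of girls and boys do. Thus $\vartheta_0$ is the right end of the interval on which a suitable objective function $M$ takes its minimum value zero. Given an estimator $M_n$ of $M$, those authors propose

$$\int_0^1 I\{M_n(\vartheta)\le t_n\}\,d\vartheta, \tag{1.1}$$

where the threshold $t_n$ has to dominate $\sup|M_n-M|$. In their simulations the result depends strongly on $t_n$. In their data example the simplest $M_n$ appears to be misled by the difference between the covariate distributions. An ordinary argmin estimator needs no threshold. It profits automatically both from an accurate $M_n$ and from a steep $M$. The question is whether any estimator can do the same in the non-unique case.

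The answer is no, and the obstruction can be described completely. Let the covariates have dimension $d$, let the difference of the curves grow at least with order $q$ in the first covariate, and let the common curve be $s$-Hölder. For known $(q,s)$ the minimax rate is $n^{-\rho^*(q,s)}$ with

$$\rho^*(q,s)=\min\Big\{\frac1{2q+1},\ \frac{2}{2q+1+dq/s}\Big\}. \tag{1.2}$$

Our main result is that one estimator can have the exponents $\rho(q,s)$ on an arbitrary collection of these classes if and only if

$$\rho(q,s)\wedge\rho(q',s')\le\rho^*(q\vee q',\,s\wedge s') \tag{1.3}$$

for every two classes in the collection. So on one of any two classes an estimator has to pay for the flatter separation and for the rougher curve together, even if neither class has both. For curves that cross at $\vartheta_0$ the same objective function has a unique minimizer and the minimax exponent is again (1.2), but no restriction between classes remains.

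Estimators of the form (1.1) were introduced for time series by Vogt and Dette (2015), and thresholded level sets are standard under partial identification, see Chernozhukov, Hong and Tamer (2007). In one sample the rate $n^{-1/(2q+1)}$ appears in Raimondo (1998) and Mallik, Banerjee and Sen (2013). Gao and Han (2020) estimate the difference of two curves from close pairs of covariates. For $d=1$ the exponent (1.2) is their exponent for a $q$-smooth difference, divided by $q$. Related rates for treatment effects are due to Kennedy et al. (2024), Hou and Li (2026) and Liu and Neykov (2026). The form of (1.2) is therefore to be expected, and our contribution is the characterization (1.3) and the contrast with the unique case. The usual cost of adaptation is at most logarithmic, as in Lepski (1990). Cai and Low (2005) showed for linear functionals in white noise that adaptation is governed by a between-class modulus and can cost a power of $n$ for non-nested classes. Condition (1.3) plays the role of that modulus. Their theory does not apply here, since $\vartheta_0$ is not linear and our classes are not convex.

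Section 2 introduces a multiscale version of (1.1). Section 3 contains the characterization of the attainable rates. Section 4 compares it with the unique case and treats curves that are only continuous. All proofs are collected in the appendix.

## 2 General multiscale method

Let $\vartheta_0\in[0,1]$ and $h_j=2^{-j}$. We call the intervals $((l-1)h_j,lh_j]$, $l=1,\dots,2^j$, the windows of level $j$. For $j=1,\dots,J$ let $t_j$ be a threshold and let $D_j$ be a random function that is constant on each window of level $j$. Typically $D_j$ is the slope of an empirical objective function across the window.

We apply (1.1) repeatedly on shrinking intervals. Put $\hat\vartheta^{(0)}=0$ and

$$[u_j,v_j]=[\hat\vartheta^{(j-1)}-4h_j,\ \hat\vartheta^{(j-1)}+4h_j]\cap[0,1],\qquad
\hat\vartheta^{(j)}=u_j+\int_{u_j}^{v_j}I\{D_j(\vartheta)\le t_j\}\,d\vartheta. \tag{2.1}$$

The estimator is $\hat\vartheta_n=\hat\vartheta^{(J)}$.

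A window of level $j$ is *remote* if its distance from $\vartheta_0$ is at least $h_j$. A remote window is *misclassified* if it lies to the left of $\vartheta_0$ and $D_j>t_j$ on it, or to the right and $D_j\le t_j$ on it. Let $e_j$ be the largest misclassification probability of a remote window of level $j$, with $e_j=0$ if there is none.

**Theorem 2.1.** *For every $j=0,\dots,J$,*
$$P\big(|\hat\vartheta_n-\vartheta_0|>6h_j\big)\le 17\,(e_1+\dots+e_j).$$

Nothing is required of the levels beyond $j$, so one need not know when to stop. The following non-random example shows the obstruction that remains.

**Example 2.2.** Let $q\ge q'>0$ and $0<h<1/4$. With $u=\vartheta-1/2$ put

$$\tau_1=(2(u-h))_+^{q'},\qquad \tau_0=\max\{u_+^q,\tau_1\}. \tag{2.2}$$

The largest minimizers of $\tau_0$ and $\tau_1$ are $1/2$ and $1/2+h$. For $u\ge2h$ we have $\tau_1\ge u^{q'}\ge u^q$. Hence the functions differ only for $0<u<2h$, and by at most $t=(2h)^q$.

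Suppose that $q>q'$ and that $M_n=\tau_0$ is observed. If $M=\tau_0$, then (1.1) with threshold $0$ is exact. If $M=\tau_1$, then (1.1) with threshold $t$ has error at most $t^{1/q'}=o(h)$. A rule that does not know the case errs by at least $h/2$ in one of them.

In contrast, suppose that $M(\vartheta)-M(\vartheta_0)\ge|\vartheta-\vartheta_0|^q$ and $\sup|M_n-M|\le t$. Then every minimizer of $M_n$ is within $(2t)^{1/q}$ of $\vartheta_0$, whatever $q$ and $t$ are.

In a statistical model the data contain more than $M_n$, and one may hope to learn the size of $M_n-M$ from them, for instance by bootstrap. We show next that in the two sample model this does not remove the obstruction, and that there is no other.

## 3 Gradual change point estimation in two sample models

We observe two independent samples

$$Y_{j,i}=m_j(X_{j,i})+\varepsilon_{j,i},\qquad i=1,\dots,n,\quad j=1,2,$$

each independent and identically distributed, with $E[\varepsilon_{j,i}\mid X_{j,i}]=0$. The covariates take values in $[0,1]^d$ and have densities $f_1,f_2$. The change occurs in the first coordinate $x^{(1)}$, for example age or dose. The model of Hušková, Neumeyer and Selk (2026) is the case $d=1$.

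Write $m=m_1-m_2$, let $|\cdot|$ be the maximum norm, and fix $L\ge6$. For $(q,s)$ in $\mathcal T=[1/2,\infty)\times(0,1]$ let $\mathcal S(q,s)$ be the class of distributions for which

$$L^{-1}\le f_j\le L,\qquad E[Y_{j,1}^2\mid X_{j,1}]\le L,\qquad j=1,2, \tag{3.1}$$

$$|m_2(x)-m_2(x')|\le L|x-x'|^s, \tag{3.2}$$

and, for some $\vartheta_0\in(0,1)$,

$$m(x)=0\ \text{ if }x^{(1)}\le\vartheta_0,\qquad m(x)\ge L^{-1}(x^{(1)}-\vartheta_0)^q\ \text{ if }x^{(1)}>\vartheta_0. \tag{3.3}$$

No smoothness is required of $m$, $f_1$ or $f_2$, and the errors may be heteroscedastic. The class grows when $q$ increases or $s$ decreases.

### 3.1 The objective function

Based on $N$ observations from each sample and a radius $\delta\in(0,1]$, define

$$M_{N,\delta}(\vartheta)=\frac1{N^2\delta^d}\sum_{i,i'=1}^N(Y_{1,i}-Y_{2,i'})\,I\{|X_{1,i}-X_{2,i'}|\le\delta\}\,I\{X_{1,i}^{(1)}\le\vartheta\}. \tag{3.4}$$

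As $\delta\to0$ this estimates

$$M(\vartheta)=2^d\int m(x)f_1(x)f_2(x)I\{x^{(1)}\le\vartheta\}\,dx, \tag{3.5}$$

whose set of minimizers under (3.3) is $[0,\vartheta_0]$. The *slope* across a window $(u,u+h]$ is $T=(M_{N,\delta}(u+h)-M_{N,\delta}(u))/h$. Put

$$\gamma(h;q)=\frac{h^q}{4L^3},\qquad \delta(h;q,s)=(c_1h^q)^{1/s},\qquad c_1=2^{-d-2}L^{-6}.$$

**Lemma 3.1.** *Assume (3.1) and (3.2), and write $\gamma=\gamma(h;q)$. There are constants $C_0$ and $A>1$, depending only on $d$ and $L$, with the following properties.*

*(a) $\operatorname{Var}(T)\le V(h,\delta):=C_0\{(Nh)^{-1}+(N^2h\delta^d)^{-1}\}$.*

*(b) Let $\delta\le\delta(h;q,s)$. If $m(x)=0$ whenever $x^{(1)}$ is in the window, then $|ET|\le\gamma$. If $m\ge h^q/L$ there, then $ET\ge3\gamma$. If $m\le-h^q/L$ there, then $ET\le-3\gamma$.*

*(c) If $AN^{-\rho^*(q,s)}\le h\le1$, then $\delta(h;q,s)\ge N^{-2}$ and*
$$4\sqrt{V(h,\delta(h;q,s))}\le\gamma\,AN^{-\rho^*(q,s)}/h.$$

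### 3.2 The attainable rates

Estimators take values in $[0,1]$. We say that an estimator $\tilde\vartheta_n$ *attains the exponent* $\rho\ge0$ on a class $\mathcal P$ if

$$\sup_{P\in\mathcal P}P\big(|\tilde\vartheta_n-\vartheta_0|>n^{-\rho+\eta}\big)\longrightarrow0\quad\text{for every }\eta>0.$$

**Theorem 3.2.** *Let $\mathcal K\subset\mathcal T$ be any non-empty set and $\rho:\mathcal K\to[0,\infty)$ any function.*

*(a) An estimator that attains the exponent $\rho(\kappa)$ on $\mathcal S(\kappa)$ for every $\kappa\in\mathcal K$ exists if and only if (1.3) holds for all $(q,s),(q',s')\in\mathcal K$, equal pairs included.*

*(b) In that case, for every $n\ge2$ and every odd $B\le n$, the estimator $\hat\vartheta_n$ defined below satisfies*
$$\sup_{\kappa\in\mathcal K}\ \sup_{P\in\mathcal S(\kappa)}P\Big(|\hat\vartheta_n-\vartheta_0|>C\,(B/n)^{\rho(\kappa)}\Big)\le C\,2^{-B}\min\{|\mathcal K|,\log n\},$$
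*where $C$ depends only on $d$ and $L$.*

For finite $\mathcal K$ a constant $B$ gives the rates $n^{-\rho(\kappa)}$ at any prescribed confidence level. For arbitrary $\mathcal K$ the choice $B\sim2\log_2\log n$ gives the rates $(\log\log n/n)^{\rho(\kappa)}$ with probability tending to one.

To define the estimator put $N=\lfloor n/B\rfloor$ and $J=\lceil\log_2n\rceil$. Form $B$ disjoint blocks, each with $N$ observations from both samples. Level $j$ has to serve the classes in

$$\mathcal K_j=\{\kappa\in\mathcal K:AN^{-\rho(\kappa)}\le h_j\}.$$

If $\mathcal K_j$ is empty, put $D_j=t_j=0$. Otherwise let $q_j$ be the supremum of $q$ and $s_j$ the infimum of $s$ over $\mathcal K_j$. The proof shows that $(q_j,s_j)\in\mathcal T$. On each window of level $j$ let $D_j$ be the median over the blocks of the slopes of (3.4) with $\delta=\delta(h_j;q_j,s_j)$. Put $t_j=2\gamma(h_j;q_j)$ and apply (2.1). Taking medians over blocks is the device of Nemirovsky and Yudin (1983).

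The necessity of (1.3) comes from the following bound.

**Theorem 3.3.** *Let $(q,s),(q',s')\in\mathcal T$ with $q\ge q'$, and let $\alpha>0$. There is $c>0$ such that, with $h=cn^{-\rho^*(q,s')}$, every estimator satisfies for all large $n$*
$$\sup_{P\in\mathcal S(q,s)}P\big(\tilde\vartheta_n\ge\vartheta_0+h/2\big)+\sup_{P\in\mathcal S(q',s')}P\big(\tilde\vartheta_n\le\vartheta_0-h/2\big)\ge1-\alpha.$$
*This remains true if both classes are restricted as follows: the errors are i.i.d. normal with unknown variance and independent of the covariates, the densities are continuous, and $m$ is a continuous non-decreasing function of $x^{(1)}$.*

With $(q,s)=(q',s')$, Theorems 3.2 and 3.3 show that $n^{-\rho^*(q,s)}$ is the minimax rate, without logarithmic factors. It is slower than the one sample rate exactly in the region

$$\mathcal R=\Big\{(q,s)\in\mathcal T: s<\frac{dq}{2q+1}\Big\}.$$

**Corollary 3.4.** *(a) One estimator can attain the minimax exponents on all classes in $\mathcal K$ if and only if $s'\ge dq/(2q+1)$ whenever $(q,s),(q',s')\in\mathcal K$ satisfy $q>q'$ and $s>s'$. In particular this is possible if $q$ is known, if $s$ is known, or if $d=1$ and $s\ge1/2$.*

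*(b) For every estimator, the pairs in $\mathcal R$ at which it attains the minimax exponent index a family of nested classes and form a Lebesgue null set.*

*(c) For every estimator there is an estimator (2.1) with deterministic radii and thresholds that attains, on every class $\mathcal S(q,s)$, every exponent attained by the given one.*

By (c), data-driven thresholds cannot improve on the exponents available from thresholds that are fixed in advance for each scale.

### 3.3 Examples of rates of convergence

Let $d=1$, $q=2$, and let both curves be Lipschitz. Up to slowly varying factors, methods (1a) and (3a) of Hušková, Neumeyer and Selk (2026) give the rate $n^{-1/6}$, the former only if $f_1=f_2$. Theorem 3.2 gives the optimal rate $n^{-1/5}$ for all densities satisfying (3.1).

Table 1 shows the cost of not knowing which of two classes contains the truth.

| $d$ | $(q,s)$ | $(q',s')$ | separate minimax rates | best common rate |
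|---|---|---|---|---|
| 1 | $(2,1)$ | $(1/2,1/4)$ | $n^{-1/5}$ and $n^{-1/2}$ | $n^{-2/13}$ |
| 1 | $(2,1)$ | $(1,1/7)$ | $n^{-1/5}$ and $n^{-1/5}$ | $n^{-2/19}$ |
| 6 | $(2,1)$ | $(1,1/2)$ | $n^{-2/17}$ and $n^{-2/15}$ | $n^{-2/29}$ |

*Table 1: On at least one of the two classes, any estimator is no faster than the last column.*

## 4 Comparison with the unique case

### 4.1 Crossing curves

Let $\mathcal C(q,s)$ be defined like $\mathcal S(q,s)$, with (3.3) replaced by

$$\operatorname{sign}(x^{(1)}-\vartheta_0)\,m(x)\ge L^{-1}|x^{(1)}-\vartheta_0|^q. \tag{4.1}$$

Now $\vartheta_0$ is the unique minimizer of (3.5).

Keep the blocks of Section 3.2. For a window of level $j$ let $T_i$ be the median of the slopes with radius $2^{-i}$, $i=0,\dots,2J$. On this window let $D_j=T_i$ for the largest $i$ with $|T_i|>4\sqrt{V(h_j,2^{-i})}$, and let $D_j=0$ if there is no such $i$. This selection is in the spirit of Lepski (1990). Put $t_j=0$ and apply (2.1). The resulting estimator $\check\vartheta_n$ uses neither $q$ nor $s$.

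**Theorem 4.1.** *(a) For $n\ge2$ and odd $B\le n$, with $C$ depending only on $d$ and $L$,*
$$\sup_{\kappa\in\mathcal T}\ \sup_{P\in\mathcal C(\kappa)}P\Big(|\check\vartheta_n-\vartheta_0|>C\,(B/n)^{\rho^*(\kappa)}\Big)\le C\,2^{-B}(\log n)^2.$$

*(b) For each $\kappa\in\mathcal T$ there is $c>0$ such that every estimator satisfies, for all large $n$,*
$$\sup_{P\in\mathcal C(\kappa)}P\big(|\tilde\vartheta_n-\vartheta_0|\ge cn^{-\rho^*(\kappa)}\big)\ge1/3.$$

Crossing and separation thus have the same minimax rates. With $B\sim3\log_2\log n$ one estimator of the crossing point attains the minimax exponent everywhere. Every estimator of the separation point fails to do so almost everywhere in $\mathcal R$.

### 4.2 Continuous regression functions

Without a quantitative smoothness assumption the two problems differ even with respect to consistency.

**Theorem 4.2.** *Let $d=1$ and consider the distributions that satisfy (3.1) and have continuous $m_1,m_2,f_1,f_2$.*

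*(a) For each of them $M_n=M_{n,n^{-1/2}}$ satisfies $\sup|M_n-M|\to0$ in probability. Hence a minimizer of $M_n$ is consistent whenever $m<0$ on $[0,\vartheta_0)$ and $m>0$ on $(\vartheta_0,1]$.*

*(b) No estimator is consistent for each of them with $m=0$ on $[0,\vartheta_0]$ and $m>0$ on $(\vartheta_0,1]$. This holds even if the responses are binary and $m(x)=(x-\vartheta_0)_+\,g(x)$ with $g$ positive and Lipschitz.*

So a uniformly consistent objective function does not guarantee that the largest minimizer can be estimated at all. Some prior knowledge, such as the sequence $t_n$ in (1.1), is indispensable.

Part (b) is a category argument in the tradition of Le Cam and Schwartz (1960). Related negative results for tests of conditional independence are due to Boeken et al. (2026), who also use Baire's theorem, and to Sutherland (2026). Unlike Theorem 3.3, part (b) uses that the error distribution may depend on the covariate.

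## 5 Concluding remarks

For the separation point of two regression curves, non-uniqueness of the minimum leaves the minimax rates unchanged but restricts adaptation, and (1.3) is the exact restriction.

For $d\le2$ the assumption $s\le1$ loses nothing. The value $s=1$ already gives the exponent $1/(2q+1)$, which cannot be improved even if $m_2=0$ is known. We have not treated $s>1$ in higher dimensions, $q<1/2$, or smoothness restrictions on the covariate densities. Nor do we claim that the iterated logarithm is necessary. Condition (3.3) bounds the growth of $m$ only from below. A matching upper bound would make $q$ visible at coarse scales and would define a different problem.

## A Proofs

### A.1 Proof of Theorem 2.1

At level $i$ at most 17 windows meet $[\vartheta_0-8h_i,\vartheta_0+8h_i]$. Consider the event that, for all $i\le j$, no remote window among these is misclassified. Its complement has probability at most $17(e_1+\dots+e_j)$. On this event we show by induction that $|\hat\vartheta^{(i)}-\vartheta_0|\le2h_i$ for $i\le j$.

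The case $i=0$ is trivial. If the claim holds for $i-1$, then $\vartheta_0\in[u_i,v_i]\subset[\vartheta_0-8h_i,\vartheta_0+8h_i]$. Hence

$$\hat\vartheta^{(i)}-\vartheta_0=\int_{u_i}^{v_i}\big(I\{D_i(\vartheta)\le t_i\}-I\{\vartheta\le\vartheta_0\}\big)\,d\vartheta .$$

Points with $|\vartheta-\vartheta_0|>2h_i$ lie in remote windows, so the integrand vanishes there. It lies in $[-1,0]$ to the left of $\vartheta_0$ and in $[0,1]$ to the right. This proves the claim for $i$.

Finally $|\hat\vartheta^{(i)}-\hat\vartheta^{(i-1)}|\le4h_i$ always holds. Therefore $|\hat\vartheta^{(J)}-\hat\vartheta^{(j)}|\le4h_j$. $\square$

### A.2 Proof of Lemma 3.1

(a) The slope $T$ is a two sample $U$-statistic with kernel

$$K=(h\delta^d)^{-1}(Y_1-Y_2)\,I\{|X_1-X_2|\le\delta\}\,I\{u<X_1^{(1)}\le u+h\}.$$

By (3.1), $EK^2\le2^{d+2}L^3/(h\delta^d)$. Given either observation, the event $|X_1-X_2|\le\delta$ has probability at most $L(2\delta)^d$. The conditional Cauchy–Schwarz inequality gives $E[E(K\mid X_j,Y_j)^2]\le L(2\delta)^dEK^2$ for $j=1,2$. The assertion follows from

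$$\operatorname{Var}(T)\le N^{-1}\sum_{j=1}^2E[E(K\mid X_j,Y_j)^2]+N^{-2}EK^2.$$

(b) Let $\omega(x)=f_1(x)\delta^{-d}\int_{|x'-x|\le\delta}f_2(x')\,dx'$. The ball of radius $\delta$ around $x$ meets the unit cube in a set of volume between $\delta^d$ and $(2\delta)^d$, so $L^{-2}\le\omega\le2^dL^2$. Since $m_1(x)-m_2(x')=m(x)+m_2(x)-m_2(x')$, we get

$$\Big|ET-\frac1h\int m(x)\,\omega(x)\,I\{u<x^{(1)}\le u+h\}\,dx\Big|\le2^dL^3\delta^s\le\gamma. \tag{A.1}$$

In the three cases the integral term is zero, at least $4\gamma$, and at most $-4\gamma$, respectively.

(c) Put $r=N^{-\rho^*(q,s)}$. Then $N^{-1}\le r^{2q+1}$ and $N^{-2}\le r^{2q+1+dq/s}$. Let $A\ge c_1^{-2}$. As $q\ge1/2$ and $h\ge Ar$, we have $c_1h^q\ge r^q$. Therefore $\delta(h;q,s)^d\ge r^{dq/s}\ge N^{-2}$, which gives the first assertion. Moreover

$$\frac{V(h,\delta(h;q,s))}{\gamma^2}\le32L^6C_0\,(r/h)^{2q+1}\le32L^6C_0\,(r/h)^2 .$$

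It suffices to require in addition that $A^2\ge512L^6C_0$. $\square$

### A.3 Auxiliary lemma for the lower bounds

The lemma lets a rough common curve, correlated with the first covariate density, imitate a difference between the curves. Correlated perturbations of a regression function and a sampling mechanism go back to Robins et al. (2009). Hiding a rough mean in the error variance by matching normal moments is due to Wang et al. (2008). For lower bounds on variance estimation under random design see Shen et al. (2020) and Aronow and Lopatto (2026). Here the imitated difference has to be a prescribed function, and one of the two hypotheses has to have a smooth common curve.

**Lemma A.1.** *Let $(q,s)\in\mathcal T$, $0<c\le1$ and $h=cn^{-\rho^*(q,s)}$. Let $\tau_0,\tau_1:[0,1]^d\to[-1,1]$ be continuous, equal outside $W=\{x:|x^{(1)}-1/2|\le2h\}$, and such that $|\tau_0-\tau_1|\le2(2h)^q$.*

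*For large $n$ there are priors $\Pi_0,\Pi_1$ on distributions with (3.1), continuous densities, and i.i.d. normal errors independent of the covariates, such that:*

*(i) under $\Pi_0$ we have $m=\tau_0$ and $m_2=0$;*

*(ii) under $\Pi_1$ we have $m=\tau_1$ and (3.2);*

*(iii) the two resulting laws of the data have total variation distance at most $Cc+o(1)$, where $C$ depends only on $d,q,s$.*

*Proof.* Suppose first that $(q,s)\notin\mathcal R$. Take $f_1=f_2=1$, $m_2=0$ and standard normal errors under both priors. The Kullback–Leibler divergence is $\frac n2\int(\tau_0-\tau_1)^2\le Cnh^{2q+1}\le Cc^2$, and Pinsker's inequality gives (iii).

From now on let $(q,s)\in\mathcal R$. Fix an integer $k\ge1$ with $(2k+2)\,q\rho^*(q,s)>1$. Constants may depend on $d,q,s,k$, but not on $c$ or $n$.

*Step 1: a random field.* Let $Z$ be standard normal. Let $\lambda_z$, $z\in\mathbb Z^d$, be i.i.d. and bounded, with the same first $2k$ moments as $Z$. Gauss–Hermite quadrature with $k+1$ nodes provides such a law. Put

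$$\chi(y)=\prod_{i=1}^d\cos(\pi y^{(i)}/2)\,I\{|y^{(i)}|\le1\},\qquad \zeta(x)=\sum_{z}\lambda_z\,\chi(x/\delta-z),$$

with $\delta$ chosen below. Since $\sum_z\chi^2(y-z)=1$, each $\zeta(x)$ also has the first $2k$ moments of $Z$. Two points at distance at least $2\delta$ involve no common $\lambda_z$. For a constant $C_1$,

$$|\zeta|\le C_1,\qquad|\zeta(x)-\zeta(x')|\le C_1\min\{1,|x-x'|/\delta\}.$$

Let $H_i$ be the Hermite polynomials with $EH_i^2(Z)=i!$ and leading coefficient one. Choose $b_0\in(0,1]$ so small that $\sum_{i=1}^kb_0^i|H_i(y)|/i!\le1/2$ for $|y|\le C_1$. Define

$$a=\frac{2(2h)^q}{b_0},\qquad\delta=(C_1a)^{1/s},\qquad b=\frac{\tau_0-\tau_1}a,\qquad w(x)=\sum_{i=0}^k\frac{b(x)^i}{i!}H_i(\zeta(x)).$$

Then $|b|\le b_0$ and $1/2\le w\le3/2$, and $w=1$ outside $W$. The function $a\zeta$ is $s$-Hölder with constant one.

For a polynomial $p$ of degree at most $k$, the moment property of $\zeta$ and Gaussian integration by parts give

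$$E[w(x)\,p(\zeta(x))]=\sum_{i=0}^k\frac{b(x)^i}{i!}E\,p^{(i)}(Z)=E\,p(Z+b(x)). \tag{A.2}$$

In particular $Ew(x)=1$. By the choice of $k$, by $dq/s>2q+1$ and by $q\ge1/2$,

$$na^{2k+2}\to0,\qquad n\delta^d\to0,\qquad a^2\le Ch,\qquad n^2\delta^dha^2\le Cc^2. \tag{A.3}$$

*Step 2: the priors.* Under both priors let $f_1=w/\int w$ and $f_2=1$.

- Under $\Pi_0$ let $m_2=0$ and $m_1=\tau_0$, with $N(0,1+a^2)$ errors.
- Under $\Pi_1$ let $m_2=a\zeta$ and $m_1=a\zeta+\tau_1$, with $N(0,1)$ errors.

For large $n$ we have $a\le1/2$, $|m_j|\le2$ and $1/3\le f_1\le3$. So (3.1), (i) and (ii) hold.

*Step 3: an auxiliary experiment.* Let $U_1,U_2,\dots$ be independent, uniform on the cube, and independent of $\zeta$. Given these and $\zeta$, draw independent labels $G_i\in\{0,1,2\}$ with probabilities $(2-w(U_i))/3$, $w(U_i)/3$ and $1/3$. For $G_i\ne0$ put

$$\xi_i=\zeta(U_i)-b(U_i)I\{G_i=1\},$$

and draw conditionally independent responses $R_i$. Their law is $N(0,1+a^2)$ under hypothesis 0 and $N(a\xi_i,1)$ under hypothesis 1. Let $Q_0,Q_1$ be the laws of the first $12n$ points with their labels and responses.

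Take the first $n$ points with label 1, with responses $R_i+\tau_0(U_i)$, and the first $n$ points with label 2, with responses $R_i$. Under hypothesis 0 or 1 these have exactly the law of the data under $\Pi_0$ or $\Pi_1$, respectively. Each label has probability at least $1/6$. By Hoeffding's inequality, these points are among the first $12n$ except with probability $2e^{-n/6}$. By Pinsker's inequality it thus suffices to prove $\mathrm{KL}(Q_1,Q_0)\le Cc^2+o(1)$.

*Step 4: one cluster.* The points and labels have the same law under both hypotheses, and we condition on them. Join two points if their distance is less than $2\delta$, and call the connected components clusters. Different clusters involve disjoint sets of coefficients $\lambda_z$, and the likelihood of the labels factorizes over clusters. Hence the responses in different clusters are conditionally independent. So $\mathrm{KL}(Q_1,Q_0)$ is the expected sum of the conditional divergences $\mathrm{KL}_S$ of the clusters $S$.

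Let $S$ have $\ell$ points, of which $\ell'$ carry a response. If $\ell'=0$, then $\mathrm{KL}_S=0$. Otherwise let $\xi$ be the vector of the corresponding $\xi_i$, let $E^*$ denote conditional expectation, and let $\mathbf Z$ be standard normal in $\mathbb R^{\ell'}$. Relative to the law of $\mathbf Z$ the responses have densities

$$p_1(y)=E^*e^{a\xi^\top y-a^2\xi^\top\xi/2},\qquad p_0(y)=Ee^{a\mathbf Z^\top y-a^2\mathbf Z^\top\mathbf Z/2}\ge(1+a^2)^{-\ell'/2}.$$

Both are square integrable since $a\le1/2$. For a multi-index $\nu$, their inner products with the Hermite polynomial $H_\nu$ are $a^{|\nu|}E^*\xi^\nu$ and $a^{|\nu|}E\mathbf Z^\nu$, where $|\nu|$ is the total degree. Bounding the divergence by the $\chi^2$-distance and using Parseval's identity gives

$$\mathrm{KL}_S\le2^{\ell}\sum_\nu a^{2|\nu|}\,\frac{(E^*\xi^\nu-E\mathbf Z^\nu)^2}{\nu!}.$$

Each fraction is at most $C^\ell$, because $|\xi_i|\le C_1+1$ and $(E\mathbf Z^\nu)^2\le\nu!$. For an integer $r$ we also have $\sum_{|\nu|\ge r}a^{2|\nu|}\le(2a)^{2r}(4/3)^\ell$. Thus $\mathrm{KL}_S\le C^\ell a^{2r}$ if all moments of degree less than $r\le k+1$ agree. There are three cases.

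- For any cluster we may take $r=1$.
- If $S$ does not meet $W$, then $b=0$ and $w=1$ on $S$. Its labels are independent of $\zeta$, so $E^*\xi=0$ and we may take $r=2$.
- If $\ell=1$, we may take $r=k+1$. For label 2 the conditional law of $\zeta(U_i)$ is its prior law. For label 1 it has density $w(U_i)$ with respect to the prior law, and (A.2) shows that $\xi_i$ has the first $k$ moments of $Z$.

*Step 5: counting clusters.* A cluster of size $\ell$ that meets a set $W'$ has a spanning tree rooted at a point of $W'$. There are $\ell^{\ell-1}$ rooted trees on $\ell$ given points. Each of them occurs with its root in $W'$ with probability at most $\operatorname{vol}(W')(4\delta)^{d(\ell-1)}$. The expected number of such clusters is therefore at most

$$\binom{12n}{\ell}\ell^{\ell-1}\operatorname{vol}(W')(4\delta)^{d(\ell-1)}\le\operatorname{vol}(W')\,(12en)^\ell(4\delta)^{d(\ell-1)}.$$

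Apply this with $W'=W$ and with $W'=[0,1]^d$. By Step 4,

$$\mathrm{KL}(Q_1,Q_0)\le Cna^{2k+2}+(4ha^2+a^4)\sum_{\ell\ge2}C^\ell n^\ell\delta^{d(\ell-1)}.$$

Since $n\delta^d\to0$, the series is at most $Cn^2\delta^d$ for large $n$. By (A.3) the right-hand side is at most $Cc^2+o(1)$. $\square$

### A.4 Proof of Theorem 3.3

Take $\tau_0,\tau_1$ from (2.2) with $u=x^{(1)}-1/2$. They are continuous, non-decreasing in $x^{(1)}$ and bounded by one. The function $\tau_0$ satisfies (3.3) with order $q$ and $\vartheta_0=1/2$. The function $\tau_1$ satisfies it with order $q'$ and $\vartheta_0=1/2+h$.

By Example 2.2, Lemma A.1 applies with the parameters $(q,s')$. The prior $\Pi_0$ is concentrated on $\mathcal S(q,s)$, because $m_2=0$. The prior $\Pi_1$ is concentrated on $\mathcal S(q',s')$. The probability of $\{\tilde\vartheta_n\ge1/2+h/2\}$ under the first mixture and that of its complement under the second add up to at least $1-Cc-o(1)$. Choose $c$ with $Cc<\alpha$. $\square$

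### A.5 Proof of Theorem 3.2

*Necessity in (a).* Suppose that (1.3) fails for two members of $\mathcal K$. Apply Theorem 3.3, taking as first class a member with the larger $q$ and as second class a member with the smaller $s$. These may coincide. If an estimator attained $\rho$ on both, then both probabilities in Theorem 3.3 would tend to zero, which is impossible.

*Part (b), and hence sufficiency in (a).* Condition (1.3) for equal pairs gives $\rho\le\rho^*\le1/2$. Let $\mathcal K_j$ be non-empty and put $\rho_j=\inf_{\mathcal K_j}\rho$. Then $AN^{-\rho_j}\le h_j$, so $\rho_j>0$. For $(q,s),(q',s')\in\mathcal K_j$, condition (1.3) and the monotonicity of $\rho^*$ give

$$\rho_j\le\rho^*(q\vee q',s\wedge s')\le\rho^*(q,s')\le\min\{1/(2q+1),\,4s'\}.$$

Hence $q_j<\infty$ and $s_j>0$, and by continuity

$$\rho^*(q_j,s_j)\ge\rho_j. \tag{A.4}$$

Fix $\kappa\in\mathcal K$ and $P\in\mathcal S(\kappa)$, and put $r_\kappa=AN^{-\rho(\kappa)}$. If $r_\kappa>1$ there is nothing to prove. Otherwise let $j^*$ be the largest $j\ge0$ with $h_j\ge r_\kappa$. Then $j^*\le J$ and $h_{j^*}<2r_\kappa$.

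For $1\le j\le j^*$ we have $\kappa\in\mathcal K_j$, and so $P\in\mathcal S(q_j,s_j)$. By Lemma 3.1(b), a remote window of level $j$ can be misclassified only if more than half of the $B$ slopes deviate from their mean by at least $\gamma(h_j;q_j)$. By Chebyshev's inequality, Lemma 3.1(c) and (A.4), each slope does so with probability at most $p_j=(AN^{-\rho_j}/(4h_j))^2$. The blocks are independent, so

$$e_j\le2^Bp_j^{B/2}\le2^{-B}AN^{-\rho_j}/h_j.$$

Each ratio $AN^{-\rho_j}/h_j$ is at most one, so their sum is at most $J$. If $\mathcal K$ is finite, each $\rho_j$ is a value of $\rho$. The ratios belonging to one value are bounded by a geometric series, so the sum is also at most $2|\mathcal K|$. Theorem 2.1 yields

$$P\big(|\hat\vartheta_n-\vartheta_0|>12r_\kappa\big)\le17\cdot2^{-B}\min\{J,2|\mathcal K|\}.$$

Finally $N\ge n/(2B)$ gives $r_\kappa\le\sqrt2A\,(B/n)^{\rho(\kappa)}$. $\square$

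### A.6 Proof of Corollary 3.4

(a) Take $\rho=\rho^*$ in (1.3). If one of the two pairs equals $(q\vee q',s\wedge s')$, the condition holds. Otherwise we may assume $q>q'$ and $s>s'$. As $\rho^*(q',s')>\rho^*(q,s')$, the condition then reads $\rho^*(q,s)\le\rho^*(q,s')$. The function $\rho^*(q,\cdot)$ is strictly increasing up to $dq/(2q+1)$ and constant afterwards. So the condition is equivalent to $s'\ge dq/(2q+1)$.

(b) Let $\mathcal K\subset\mathcal R$ be the set in question. If $(q',s')\in\mathcal R$ and $q>q'$, then $s'<dq/(2q+1)$. By (a), $\mathcal K$ contains no two pairs with $q>q'$ and $s>s'$, so its classes are nested. The closure of $\mathcal K$ contains no two such pairs either. It meets each line of slope one at most once, and is null by Fubini's theorem.

(c) Let $\rho(\kappa)$ be the supremum of the exponents that the given estimator attains on $\mathcal S(\kappa)$. It is finite by Theorem 3.3, and by the definition it is itself attained. Apply Theorem 3.2(a) and then (b) with $\mathcal K=\mathcal T$. $\square$

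### A.7 Proof of Theorem 4.1

(a) Let $P\in\mathcal C(q,s)$. Consider a remote window of a level $j$ with $h_j\ge2^{d/2}AN^{-\rho^*(q,s)}$. Write $\gamma=\gamma(h_j;q)$ and $\beta_i=4\sqrt{V(h_j,2^{-i})}$, and let $\mu_i$ be the mean of one slope with radius $2^{-i}$. As in A.5, $P(|T_i-\mu_i|>\beta_i)\le2^B16^{-B/2}=2^{-B}$. Assume from now on that $|T_i-\mu_i|\le\beta_i$ for all $i\le2J$.

Let $i^*$ be the smallest $i$ with $2^{-i}\le\delta(h_j;q,s)$. By Lemma 3.1(c), $i^*\le2J$ and

$$\beta_{i^*}\le2^{d/2}\cdot4\sqrt{V(h_j,\delta(h_j;q,s))}\le\gamma.$$

By (4.1) and Lemma 3.1(b), for all $i\ge i^*$ we have $\mu_i\ge3\gamma$ if the window lies to the right of $\vartheta_0$, and $\mu_i\le-3\gamma$ if it lies to the left. So $|T_{i^*}|\ge2\gamma>\beta_{i^*}$, and the selected index $i$ is at least $i^*$. For this index $|T_i|>\beta_i\ge|T_i-\mu_i|$. Thus $T_i$ has the sign of $\mu_i$, and the window is classified correctly.

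Hence $e_j\le(2J+1)2^{-B}$ at all these levels. Apply Theorem 2.1 at the finest of them, or with $j=0$ if there is none.

(b) Let $h=cn^{-\rho^*(q,s)}$. As functions of $u=x^{(1)}-1/2$ put

$$\tau_0(u)=\max\{u_+^q,(2(u-h))_+^q\}-(-2u)_+^q,\qquad\tau_1(u)=-\tau_0(h-u).$$

They satisfy (4.1) with $\vartheta_0=1/2$ and $\vartheta_0=1/2+h$, respectively, and are bounded by one for small $h$. They agree for $u\notin[-h,2h]$, and on $[-h,2h]$ both are bounded in absolute value by $(2h)^q$. Apply Lemma A.1 and argue as in A.4 with $\alpha=1/3$. $\square$

### A.8 Proof of Theorem 4.2

(a) Fix $\vartheta$. The computation in A.2(a) uses only (3.1) and applies to any interval. It gives $\operatorname{Var}M_n(\vartheta)\to0$. Inequality (A.1) holds with the modulus of continuity of $m_2$ in place of $L\delta^s$. Also $\omega\to2f_1f_2$ boundedly on $(0,1)$. Hence $EM_n(\vartheta)\to M(\vartheta)$.

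The oscillation of $M_n$ on an interval of length $h$ is at most the increment of (3.4) with $|Y_{1,i}-Y_{2,i'}|$ in place of $Y_{1,i}-Y_{2,i'}$. This increment has mean at most $Ch$, and its variance tends to zero by the same computation. Using a grid of mesh $h$ and letting $h\to0$ gives uniform convergence. In the crossing case the continuous function $M$ has the unique minimizer $\vartheta_0$, and consistency follows.

(b) Let $\mathcal X$ be the set of pairs $(\mu,f)$ of continuous functions on $[0,1]$ with $|\mu|\le1/2$, $1/2\le f\le2$ and $\int f=1$. It is complete in the supremum norm. Let $P_{\mu,f,\tau}$ be the model with responses in $\{-1,1\}$ and

$$f_1=f,\qquad f_2=1,\qquad m_1=\mu+\tau,\qquad m_2=\mu.$$

With respect to the uniform distribution on $[0,1]\times\{-1,1\}$, single observations from the two samples have densities $f(1+y(\mu+\tau))$ and $1+y\mu$.

Let $\tau(x)=\frac12(x-\frac12)_+$ and suppose that $\tilde\vartheta_n$ is consistent under $P_{\mu,f,\tau}$ for all $(\mu,f)\in\mathcal X$. Then the sets

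$$\mathcal X_{n_0}=\big\{(\mu,f):P_{\mu,f,\tau}(|\tilde\vartheta_n-\tfrac12|>\tfrac18)\le\tfrac14\ \text{ for all }n\ge n_0\big\}$$

cover $\mathcal X$. They are closed, since for fixed $n$ the law of the data is continuous in $(\mu,f)$ with respect to total variation. By Baire's theorem some $\mathcal X_{n_0}$ has an interior point $(\mu,f)$. Moving it slightly towards the constant pair $(0,1)$, we may assume $|\mu|<1/2$ and $1/2<f<2$.

Put $\psi(x)=(x-\frac14)_+$ and $S_k(x)=\sin(2\pi kx)$, and define

$$\mu^{[k]}=\mu+\eta S_k,\qquad f^{[k]}=c_kf\,(1+2\eta\psi S_k),$$

where the normalizing constants $c_k$ tend to one. For a small fixed $\eta\in(0,1/2]$ and all large $k$, these pairs belong to $\mathcal X_{n_0}$.

As $k\to\infty$, $S_k\to0$ and $S_k^2\to1/2$ weakly in $L^2$. The two densities of single observations therefore converge weakly to

$$f\,\big(1+y(\mu+\tau+\eta^2\psi)\big)\qquad\text{and}\qquad1+y\mu.$$

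For fixed $n$ the joint densities are uniformly bounded, and their integrals against products of functions of single observations converge. Such products span a dense subspace of $L^2$. Hence the probability of every event converges to its probability under $P_{\mu,f,\tau+\eta^2\psi}$. We conclude that

$$P_{\mu,f,\tau+\eta^2\psi}\big(|\tilde\vartheta_n-\tfrac12|>\tfrac18\big)\le\tfrac14\qquad\text{for all }n\ge n_0.$$

Under this fixed distribution the change point is $1/4$, so $\tilde\vartheta_n$ is inconsistent. Both $\tau$ and $\tau+\eta^2\psi$ have the form $(x-\vartheta_0)_+\,g(x)$ with $g$ positive and Lipschitz. $\square$
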